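# On the Price of Moment Matching in GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds for generative adversarial networks balance the discriminative power of the discriminator set against its generalization error. We determine how far the bounds of Zhang et al. (2018) can be improved when the discriminator set is chosen optimally for the generator set, any penalty on generators is allowed, and training is exact. Under KL divergence, the worst-case error is $\tau\log(1+e^\Lambda\tau)$ up to absolute constants. Here $\Lambda$ bounds the log density ratios, and $\tau^2$ is the entropy of the generator set per sample plus the modeling error. A fast rate therefore costs a factor exponential in $\Lambda$. On $D$-bit data, moment matching can cost a factor $D^{1-o(1)}$ in sample size over maximum likelihood, and this exponent is optimal. On $[0,1]^d$, every discriminator set can incur bounded Lipschitz error $m^{-1/d-o(1)}$ with $m$ samples, while maximum likelihood converges faster than any polynomial. The last two results rest on a symmetrization inequality that uses few random bits.

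## 1 Introduction

Many generative adversarial networks (GANs) fit a distribution by matching moments. Given the empirical measure $\hat\mu_m$ of $m$ independent samples from $\mu$, they solve

$$\min_{\nu\in\mathcal G}\big\{d_{\mathcal F}(\hat\mu_m,\nu)+\mathrm{pen}(\nu)\big\},\qquad d_{\mathcal F}(\mu,\nu):=\sup_{f\in\mathcal F}\{\mathbb E_\mu f-\mathbb E_\nu f\},\tag{1}$$

where $\mathcal F$ is the discriminator set, $\mathcal G$ is the generator set, and $\mathrm{pen}$ is an optional penalty. The loss $d_{\mathcal F}$ is an integral probability metric (IPM). Examples include W-GAN (Arjovsky et al., 2017), MMD-GAN (Dziugaite et al., 2015) and the minimum distance estimator of Yatracos (1985).

Zhang et al. (2018) analyzed the unpenalized solution $\nu_m$ under two evaluation metrics that do not depend on $\mathcal F$. Under the bounded Lipschitz (BL) distance they obtained the rate $\tilde O(m^{-1/(d+3)})$ for single-neuron discriminators, and $O(m^{-1/d})$ for Lipschitz discriminators. Under KL divergence, their Corollary 3.5 gives, at a fixed confidence level,

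$$\mathrm{KL}(\mu\|\nu_m)\lesssim\Lambda_{\mathcal F,\mathcal G}\Big(R_m(\mathcal F)+m^{-1/2}+\inf_{\nu\in\mathcal G}\sqrt{\mathrm{KL}(\mu\|\nu)}\Big).\tag{2}$$

Here the discriminators are bounded by one, $R_m$ is the Rademacher complexity, and the compatibility coefficient $\Lambda_{\mathcal F,\mathcal G}$ is the cost of representing log density ratios in the span of $\mathcal F$.

They suggested that the structure of $\mathcal G$ could yield sharper bounds, and later work confirmed this for particular generator sets (Bai et al., 2019; Liang, 2021). We ask what can be gained in general. We let $\mathcal F$ and $\mathrm{pen}$ depend arbitrarily on $\mathcal G$ and $m$, and we solve (1) exactly. Showing that $\mathcal F$ generalizes poorly is then not enough for a lower bound, because an exact minimizer can still be accurate (Remark 2.2).

**Contribution.** Our results are as follows.

1. We find the optimal form of (2), up to absolute constants. The bound can be improved when the compatibility coefficient is small. Beyond a logarithmic threshold, neither its slow rate nor its square-root modeling error can be improved. See Section 2.

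2. We construct a generator set on $\{0,1\}^D$ on which maximum likelihood has total variation error $D^{o(1)}/m$, while every GAN has error at least $D^{-o(1)}\min\{1,\sqrt{D/m}\}$. This matches a general upper bound. See Section 3.1.

3. We show that the exponent $1/d$ under BL distance is optimal over all discriminator sets, even for a generator set that is learnable faster than any polynomial. See Section 3.2.

4. To prove the last two results, we show that symmetrization for $n$ variables of $h$ bits survives, with a subpolynomial loss, when about $n+h$ random bits are used instead of $nh$. See Section 3.3.

### 1.1 Notations

A discriminator set is any nonempty, uniformly bounded set of measurable functions. It need not be even. A penalty is any map $\mathcal G\to[0,\infty)$. Neither may depend on the data. We fix any enumeration of $\mathcal G$, and *the GAN* returns the first minimizer $\nu_m$ of (1), when one exists. Any maximum likelihood estimator over $\mathcal G$ is denoted by $\nu_m^{\rm ML}$.

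We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The distance $d_{\rm BL}$ is the IPM of the 1-Lipschitz functions bounded by one. Densities are taken with respect to any base measure. The symbols $\sigma_i,\sigma_{il}$ denote independent uniform signs, and $c,C$ are positive absolute constants that may change between occurrences.

## 2 The optimal rate under KL divergence

We first express compatibility without reference to a discriminator set.

**Definition 2.1.** A set of distributions is *$\Lambda$-compatible* if the densities of any two of its members satisfy $|\log(p/q)|\le\Lambda$. Define

$$\mathfrak R(\Lambda,H,\kappa,m)=\sup_{\mathcal G}\ \inf_{\mathcal F,\,\mathrm{pen}}\ \sup_\mu\ \mathbb E\,\mathrm{KL}(\mu\|\nu_m).$$

The outer supremum is over $\Lambda$-compatible sets with $\log|\mathcal G|\le H$. The inner one is over all $\mu$ such that $\mathcal G\cup\{\mu\}$ is $\Lambda$-compatible and $\min_{\nu\in\mathcal G}\mathrm{KL}(\mu\|\nu)\le\kappa$.

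Put

$$\tau=\sqrt{H/m+\kappa}.$$

With the log density ratios of $\mathcal G\cup\{\mu\}$, divided by $\Lambda$, as discriminators, the right side of (2) is $O(\Lambda\tau)$.

**Theorem 2.2.** *Suppose that $\Lambda,H\ge C$, $m\ge H\log H$ and $\tau\le1$. Then*

$$c\,\tau\log(1+e^\Lambda\tau)\ \le\ \mathfrak R(\Lambda,H,\kappa,m)\ \le\ C\,\tau\log(1+e^\Lambda\tau).$$

*The upper bound is attained without a penalty.*

In particular,

$$\mathfrak R\asymp\begin{cases}e^\Lambda\tau^2,&\Lambda\le\log(1/\tau),\\ \Lambda\tau,&\Lambda\ge2\log(1/\tau).\end{cases}$$

So (2) can be improved to a fast rate for fixed $\Lambda$, but it is optimal once the density ratios may be polynomial in $m$. For comparison, when $\kappa=0$, maximum likelihood has error $O(\Lambda\tau^2)$ in both regimes (see, e.g., Birgé and Massart, 1998).

**The optimal discriminators.** For each pair of generators $p,q$ we use two tests: the sign of $p-q$ and a rescaling of $p/q-1$. They control total variation and $\chi^2$ divergence, respectively. Interpolating between the two gives the upper bound.

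**Why no discriminator set does better.** An IPM sees only the difference $\hat\mu_m-\nu$, so it cannot give more weight to a region where $\nu$ has little mass. We divide the space into blocks and let the true distribution put large mass on the block where $d_{\mathcal F}$ is noisiest. A competing generator copies a fraction of the sampling noise on that block, and is wrong on blocks of small mass. The first change lowers the loss by more than the second raises it. A penalty could exclude the competitor, but we show that it would then also exclude the competitor when that is the truth. Appendix A makes this outline precise.

**Remark 2.1.** For $\kappa=0$ and $\Lambda\ge\log(1/\tau)$, the same examples force squared Hellinger error $c\sqrt{H/m}$, against $O(H/m)$ for maximum likelihood. This follows from Proposition A.3 (ii) and (iii).

**Remark 2.2.** Our lower bounds use discrete distributions. Atoms are needed when all measurable discriminators are allowed. Suppose that the generators are atomless, and let $T$ be any $\mathcal G$-valued estimator that depends only on the set of samples. For each set $S$ of $m$ points and each measurable $|g|\le1$, let $f_{S,g}$ equal $2m+\mathbb E_{T(S)}g$ on $S$ and $g$ elsewhere. On a sample $S_0$, the tests with $S\ne S_0$ have value at most $2m$. Hence

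$$d_{\mathcal F}(\hat\mu_m,\nu)=2m+2\,\mathrm{TV}(T(S_0),\nu).$$

This GAN reproduces $T$, although its discriminators do not generalize.

## 3 The cost of dimension

Theorem 2.2 concerns generator sets of a given size. A large generator set can still be easy to learn, because one sample may carry many bits of information. We now show that no discriminator set can exploit this in general.

### 3.1 Total variation on $D$-bit data

**Theorem 3.1.** *There is a function $\ell(D)=\exp(O(\sqrt{\log D\log\log D}))$ with the following property. For every large $D$ there is a generator set $\mathcal G$ on $\{0,1\}^D$, with $|\mathcal G|\le2^D$, such that:*

*(i) for every $m$,*
$$\sup_{\mu\in\mathcal G}\mathbb E\,\mathrm{TV}(\mu,\nu_m^{\rm ML})\le\frac{\ell(D)}m;$$

*(ii) for every $m$ with $\ell(D)\le m\le2^{D/4}$,*
$$\inf_{\mathcal F,\,\mathrm{pen}}\ \sup_{\mu\in\mathcal G}\mathbb E\,\mathrm{TV}(\mu,\nu_m)\ge\frac1{\ell(D)}\min\Big\{1,\sqrt{\frac Dm}\Big\}.$$

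The estimator of Yatracos has error $O(\sqrt{\log|\mathcal G|/m})$, so (ii) is tight up to the factor $\ell(D)=D^{o(1)}$. The following standard consequence of his method shows that no other generator set has an essentially larger dependence on $D$.

**Proposition 3.2.** *Let $\mathcal G$ be a finite generator set on $\{0,1\}^D$. Suppose that some estimator with $k$ samples has TV error at most $\varepsilon$ with probability at least $1/2$, for every $\mu\in\mathcal G$. Then some unpenalized GAN satisfies*

$$\sup_{\mu\in\mathcal G}\mathbb E\,\mathrm{TV}(\mu,\nu_m)\le8\varepsilon+C\sqrt{kD/m}.$$

The set in Theorem 3.1 meets this hypothesis with $\varepsilon=1/(16\ell(D))$ and $k=O(\ell(D)^2)$. Taking $m=D$ shows that the factor $D$ cannot be replaced by $D^{1-\delta}$ for any $\delta>0$.

### 3.2 Bounded Lipschitz distance

Let $d\ge3$. For any generator set on $[0,1]^d$, a generator that fits the data as well as the truth in $d_{\rm BL}$ has error at most $2d_{\rm BL}(\mu,\hat\mu_m)$. This is $O(m^{-1/d})$ in expectation (Dudley, 1969), which is also the error of memorizing the sample. Tailoring the discriminators cannot improve the exponent in general.

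**Theorem 3.3.** *For each $d\ge3$ there are a countable generator set $\mathcal G$ on $[0,1]^d$ and a sequence $\varepsilon_m=m^{-1/d-o(1)}$ such that:*

*(i) $\sup_{\mu\in\mathcal G}\mathbb E\,d_{\rm BL}(\mu,\nu_m^{\rm ML})=O(m^{-q})$ for every $q>0$;*

*(ii) for every large $m$, every $\mathcal F$ and every penalty, there is $\mu\in\mathcal G$ for which, with probability at least $c$, the GAN does not return a generator within BL distance $\varepsilon_m$ of $\mu$.*

The failure in (ii) does not come from an unattained minimum. The truth loses to a specific competitor, and every generator other than the truth is far from it.

### 3.3 Symmetrization with few random bits

For Theorems 3.1 and 3.3, a competitor must reveal its identity, which has about $n$ bits, in a single sample. It does so through a *watermark* of $n$ points, each of about $n$ bits. Replacing one watermark by another must have an effect on $d_{\mathcal F}$ that is controlled by sampling noise. Independent random points achieve this by symmetrization. However, they take about $n^2$ bits to describe, and this would give only $\sqrt D$ as the factor in sample size. The next result removes that loss.

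**Theorem 3.4.** *Let $n\ge3$, $h\ge1$ and $Y=\mathbb Z_6^h$. For some*
$$L=\exp\big(O(\sqrt{\log n\log\log n})\big)\log(2h)$$
*there are a set $\mathcal Y\subseteq Y^n$ with $\log|\mathcal Y|\le(n+h)L$ and a random element $u$ of $\mathcal Y$ with the following property. For all maps $\phi_1,\dots,\phi_n$ from $Y$ to a seminormed space,*

$$\mathbb E\Big\|\sum_{i=1}^n\big(\phi_i(u_i)-\bar\phi_i\big)\Big\|\le L\max_{y\in\mathcal Y}\mathbb E\Big\|\sum_{i=1}^n\sigma_i\phi_i(y_i)\Big\|,\tag{3}$$

*where $\bar\phi_i$ is the average of $\phi_i$ over $Y$.*

It matters that the maximum in (3) also runs over the small set $\mathcal Y$. Our generator set has to contain a distribution for each of its elements.

## 4 Related work

Several lower bounds for GANs concern specified discriminators. Arora et al. (2017) show that small neural discriminators miss mode collapse and that the Wasserstein distance generalizes slowly. Feizi et al. (2017) find slow convergence for unconstrained quadratic transport with Gaussian data. Chen et al. (2022) treat polynomial-size discriminators under a cryptographic assumption. Our bounds are unconditional, and the discriminator set is chosen after the generator set.

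On the positive side, Bai et al. (2019) design discriminators for Gaussians, exponential families and invertible or injective networks, and Liang (2021) studies the joint choice of generators and discriminators. Our results give the worst-case limits of this approach. They are not minimax lower bounds over all estimators, since maximum likelihood does much better on the same examples.

The upper bounds use pairwise tests in the manner of Yatracos (1985) and Devroye and Lugosi (2001). Guarantees in Hellinger distance are available for $\rho$-estimators (Baraud et al., 2017), and Compton and Li (2026) adapt the minimum distance method to that loss. Remark 2.1 shows that minimizing a single IPM cannot give the optimal Hellinger rate in general. The two regimes of Theorem 2.2 resemble those found by Hazan et al. (2014) for logistic regression.

We borrow two devices. Atoms that encode the identity of a distribution are used by Ben-David et al. (2023) to separate realizable from robust learning. The algebra behind Theorem 3.4 comes from the private information retrieval scheme of Dvir and Gopi (2016), which uses the matching vectors of Grolmusz (2000). Lemma C.1 is a variant of the conditional disclosure protocol that Liu et al. (2017) derived from that scheme. We arrange for its outputs to be exactly uniform, and iterate it by a hybrid argument to obtain (3).

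## 5 Conclusions

We found the limits of improving GAN learning bounds through the choice of discriminators. Under KL divergence the optimal rate is $\tau\log(1+e^\Lambda\tau)$. Under total variation the worst-case cost in sample size is the number of bits in a sample, up to a subpolynomial factor. Under BL distance the exponent $1/d$ can persist on generator sets that are otherwise easy to learn.

Several questions remain. The hard generator sets are constructed for the purpose, and it would be useful to identify natural ones with the same behavior. We do not know whether the subpolynomial factors in Section 3 can be removed. Finally, our bounds do not cover discriminator sets that vary with the generator, or neural $f$-divergences. The latter include maximum likelihood on finite spaces, so they would require different examples.

## A A lower bound for every discriminator set

We use the following standard facts about independent sums in a seminormed space (Ledoux and Talagrand, 1991).

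- *Symmetrization:* $\mathbb E\|\sum(\xi_i-\mathbb E\xi_i)\|^k\le2^k\,\mathbb E\|\sum\sigma_i\xi_i\|^k$ for $k=1,2$.
- *Contraction:* $\mathbb E\|\sum\sigma_ia_iv_i\|$ is nondecreasing in each $|a_i|$.
- *Kahane and Khintchine inequalities:* $\mathbb E\|\sum\sigma_iv_i\|^2\le C(\mathbb E\|\sum\sigma_iv_i\|)^2$ and $\mathbb E|\sum_{l\le k}\sigma_l|\ge\sqrt{k/2}$.

Also, the maximum $M$ of $k$ binomial variables with means at most $\theta$ satisfies $\mathbb Ee^M\le ke^{2\theta}$. Consequently,

$$\mathbb EM\le\log k+2\theta,\qquad\mathbb EM^2\le C(1+\log k+\theta)^2.\tag{4}$$

### A.1 Comparing two true distributions

Let $\Omega$ be a finite set with a distinguished point $o$. Given $\mathcal F$, fix $f_0\in\mathcal F$. For a signed measure $\xi$ on $\Omega$, define

$$\Phi(\xi)=\sup_{f\in\mathcal F}\int\big[(f-f_0)-(f-f_0)(o)\big]\,d\xi,\qquad\|\xi\|=\max\{\Phi(\xi),\Phi(-\xi)\}.$$

Then $\Phi$ is nonnegative and sublinear, $\|\cdot\|$ is a seminorm with $\|\delta_o\|=0$, and $|\Phi(\xi)-\Phi(\xi')|\le\|\xi-\xi'\|$. For probability measures, $d_{\mathcal F}(\mu,\nu)=\Phi(\mu-\nu)+\int f_0\,d(\mu-\nu)$.

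Suppose that the GAN returns $\mu$ on data $\hat\mu$, and returns $\nu\ne\mu$ on data $\hat\nu$. Add the two optimality inequalities. The penalties and the $f_0$ terms cancel. At least one inequality is strict, because ties follow a fixed order. Thus

$$\Gamma:=\Phi(\hat\mu-\nu)-\Phi(\hat\mu-\mu)+\Phi(\hat\nu-\mu)-\Phi(\hat\nu-\nu)>0.\tag{5}$$

We will couple two samples so that (5) fails with constant probability.

**Blocks.** A *block* is a tuple $B=(x_1,\dots,x_n)\in\Omega^n$, with repetitions allowed. Put

$$U_B=\frac1n\sum_i\delta_{x_i},\qquad R_B(k)=\mathbb E\Big\|\sum_{i\le n}\sum_{l\le k}\sigma_{il}\delta_{x_i}\Big\|.$$

The function $R_B$ is nondecreasing and subadditive. Group the signs into sums of $k'$ terms, and write each sum as a sign times its modulus. The inequalities of Jensen and Khintchine then give $R_B(kk')\ge\sqrt{k'/2}\,R_B(k)$. Hence, for all integers $k\ge0$ and $\lambda\ge1$,

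$$R_B(k)\le2\max\{\sqrt{k/\lambda},\,k/\lambda\}\,R_B(\lambda).\tag{6}$$

**Setting.** We will choose absolute constants $\beta\le1/20$, then $\gamma\le1$, then $C_0\ge20$. Within this subsection, $C$ does not depend on them. Let $n,\lambda,K$ be positive integers, and assume

$$\eta:=\frac1{C_0K^2},\qquad\lambda\ge\eta^{-2}\log(3n),\qquad3n\lambda\le m\le6n\lambda.\tag{7}$$

Fix two blocks $A_1,A_2$, whose entries together are $x_1,\dots,x_{2n}$. Set

$$P=\tfrac13(\delta_o+U_{A_1}+U_{A_2}),\qquad r=\frac1m\max\{R_{A_1}(\lambda),R_{A_2}(\lambda)\}.$$

Call a block $B$ *dominated* if $R_B(\lambda)\le mr$. For $z\in\mathbb Z^{2n}$, define

$$T_z=\frac{\gamma}{3n\sqrt\lambda}\sum_{i\le2n}z_i(\delta_{x_i}-\delta_o),$$

and let

$$\mathcal Z=\{z:\|z\|_1\le n/\gamma^2,\ \|z\|_\infty\le\sqrt\lambda/\gamma\}.$$

Put $J=\mathcal Z\cup\{*\}$ and $T_*=0$. The $\ell_1$ constraint gives $\log|J|=O(n)$.

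For each $j\in J$, let $Q_j$ be a nonnegative measure bounded by $\eta$ times a sum of at most $K$ measures $U_B$ with $B$ dominated. Define

$$\mu_j=P+\beta T_j+Q_j-Q_j(\Omega)\delta_o.\tag{8}$$

This is a probability measure with $\mu_j(o)\ge1/4$.

**Lemma A.1.** *Let $\pi,\pi'$ be probability measures such that, away from $o$, $|\pi-\pi'|$ is bounded by $\eta$ times a sum of at most $K+2$ measures $U_B$ with $B$ dominated. Then samples of size $m$ from them can be coupled so that*

$$\mathbb E\|(\hat\pi-\pi)-(\hat\pi'-\pi')\|\le Cr/\sqrt{C_0}.$$

*Proof.* Draw independent maximally coupled pairs $(X_l,X_l')$. By symmetrization, the left side is at most

$$\frac2m\,\mathbb E\Big\|\sum_{l:X_l\ne X'_l}\sigma_l\delta_{X_l}\Big\|$$

plus the same term for $X'$. On the event $X_l\ne X_l'$, the law of $X_l$ is $(\pi-\pi')_+$. Assign each such $X_l\ne o$ to a uniformly random position holding that point in the given blocks. Each position is chosen with probability at most $\eta/n$.

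By (4) and (7), the largest count $M$ in a block has $\mathbb EM\le13\eta\lambda$. By contraction and (6), that block contributes at most $\mathbb ER_B(M)\le C\sqrt\eta\,mr$ to the expected norm. Summing over the blocks gives the bound $CK\sqrt\eta\,r$. ∎

**Proposition A.2.** *There are weights $\varpi_z\ge0$ on $\mathcal Z$, with sum at most one and depending only on $n,\lambda,m$, for which the following holds. Suppose that the $\mu_j$ are distinct members of $\mathcal G$ and that*

$$\sum_{z\in\mathcal Z}\varpi_z\|Q_z-Q_*\|\le\gamma r.\tag{9}$$

*Then, for every penalty, there is $j\in J$ such that the GAN fails to return $\mu_j$ with probability at least $c$ when $\mu_j$ is the truth.*

*Proof.* View $P$ as the uniform distribution on $3n$ positions: those of $A_1$ and $A_2$, and $n$ copies of $o$. Draw $X_1,\dots,X_m$ from $P$, recording their positions. Let $\hat P$ be their empirical measure, and put $Z=\hat P-P$.

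*Step 1: the size of the noise.* We show that

$$\mathbb E\Phi(Z)\ge r/8,\qquad\mathbb E\|Z\|^2\le Cr^2.\tag{10}$$

Pair position $i$ of $A_1$ with the $i$th copy of $o$, and let $M_i$ count the draws in this pair. Its mean is at least $2\lambda$, so $\Pr(M_i\ge\lambda)\ge1/2$. Let $\sigma_{il}$ decide which member of the pair receives its $l$th draw. Then

$$\mathbb E\big[mZ\mid(\sigma_{il})_{i\le n,\,l\le\lambda}\big]=\frac12\sum_{i\le n}\sum_{l\le\lambda}\Pr(M_i\ge l)\,\sigma_{il}(\delta_{x_i}-\delta_o).$$

For a symmetric random measure $S$ we have $\mathbb E\Phi(S)\ge\frac12\mathbb E\|S\|$. Jensen's inequality and contraction therefore give $m\,\mathbb E\Phi(Z)\ge R_{A_1}(\lambda)/8$. The same holds for $A_2$, which proves the first bound.

For the second, let $M$ be the largest count of a position. Symmetrization, Kahane's inequality and contraction give

$$\mathbb E\|mZ\|^2\le C\,\mathbb E\big(R_{A_1}(M)+R_{A_2}(M)\big)^2.$$

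Now apply (6), and use $\mathbb EM^2\le C\lambda^2$ from (4).

*Step 2: a second sample.* Generate $X'_1,\dots,X'_m$ independently given $X$. Each is a copy of a uniformly chosen $X_l$ with probability $\beta$, and a fresh draw from $P$ otherwise. Given $X$, this is a sample from $P+\beta Z$. Let $Z'$ be its empirical measure minus $P$, and define

$$V=\beta\Phi(Z)+\Phi(Z'-\beta Z)-\Phi(Z').$$

By sublinearity, $0\le V\le2\beta\|Z\|$.

Let $I$ be the set of indices that were copied. It is independent of $X$, and $\mathbb E|I|\le\beta m$. Condition on the copying choices, the fresh draws and $(X_l)_{l\in I}$. This determines $Z'$, and the conditional mean of $Z$ is

$$Z_I=\frac1m\sum_{l\in I}(\delta_{X_l}-P).$$

By Jensen's inequality,

$$\mathbb E\Phi(Z'-\beta Z)\ge\mathbb E\Phi(Z')-\beta\,\mathbb E\|Z_I\|.$$

Apply (4) conditionally on $I$. The largest position count among $(X_l)_{l\in I}$ has mean at most $\log(3n)+4\beta\lambda$, which is at most $5\beta\lambda$ once $C_0\ge1/\beta$. Symmetrization and (6) give $\mathbb E\|Z_I\|\le C\sqrt\beta\,r$.

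Fix $\beta$ so that this is at most $r/16$. Then $\mathbb EV\ge\beta r/16$ and $\mathbb EV^2\le C\beta^2r^2$, by (10). The Paley–Zygmund inequality yields an absolute $c_1>0$ with

$$\Pr(V\ge\beta r/32)\ge c_1.\tag{11}$$

This also holds when $r=0$.

*Step 3: rounding the noise.* Write $Z=\frac1{3n}\sum_{i\le2n}\xi_i(\delta_{x_i}-\delta_o)$, where $\xi_i$ is the relative deviation of the count at position $i$ from its mean. Then $\mathbb E\xi_i^2\le1/\lambda$.

Round each $\xi_i\sqrt\lambda/\gamma$ to a neighboring integer $z_i$, independently and without bias. Let $\varpi$ be the law of $z$ restricted to $\mathcal Z$. We have $\mathbb E\|z\|_1\le2n/\gamma$, and Chernoff's bound gives $\Pr(\max_i|\xi_i|>1/2)\le4ne^{-\lambda/12}$. For large $C_0$, it follows that

$$\Pr(z\notin\mathcal Z)\le3\gamma.\tag{12}$$

Given $X$, the rounding errors are independent, centered and bounded by one. Symmetrization, contraction and (6) give

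$$\mathbb E\|T_z-Z\|\le\frac{2\gamma}{3n\sqrt\lambda}\big(R_{A_1}(1)+R_{A_2}(1)\big)\le16\gamma r.\tag{13}$$

*Step 4: the comparison.* On the event $z\in\mathcal Z$, put $\mu=\mu_*$ and $\nu=\mu_z$. Use Lemma A.1 to couple $X$ with a sample from $\mu$, whose empirical measure is $\hat\mu$. Given $(X,z)$, use it again to couple $X'$ with a sample from $\nu$, whose empirical measure is $\hat\nu$. The second use is valid because, away from $o$,

$$|T_z-Z|\le\lambda^{-1/2}(U_{A_1}+U_{A_2})\le\eta(U_{A_1}+U_{A_2}).$$

Define $E_1,E_2,E_3$ by

$$\hat\mu-\mu=Z+E_1,\qquad\hat\nu-\nu=Z'-\beta Z+E_2,\qquad\nu-\mu=\beta Z+E_3.$$

By Lemma A.1, (9) and (13),

$$\mathbb E\Big[\mathbf 1_{z\in\mathcal Z}\sum_{i=1}^3\|E_i\|\Big]\le C(\gamma+C_0^{-1/2})\,r.\tag{14}$$

We also have $\hat\mu-\nu=(1-\beta)Z+E_1-E_3$ and $\hat\nu-\mu=Z'+E_2+E_3$. Substitution in the definition of $\Gamma$ gives

$$\Gamma\le-V+2\sum_{i=1}^3\|E_i\|.$$

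Choose $\gamma$ small and then $C_0$ large. By (11), (12), (14) and Markov's inequality, with probability at least $c_1/2$ we have $z\in\mathcal Z$ and $\Gamma\le0$. On this event, (5) shows that the GAN fails on $\hat\mu$ or on $\hat\nu$.

The first is a sample from $\mu_*$, and the second, given $z$, is a sample from $\mu_z$. Hence some $\mu_j$ has failure probability at least $c_1/4$. ∎

### A.2 The generator sets

There are two versions of the construction. The *plain* version is used for Theorem 2.2. The *watermarked* version is used in Section 3.

In the watermarked version, identify $J$ with a subset of $Y=\mathbb Z_6^h$, where $h=O(n)$. Take $\mathcal Y$, $L$ and the law of $u$ from Theorem 3.4, with $L$ an integer. In the plain version put $L=0$. Let $N\ge4n$ be a multiple of $n$, to be fixed below, and set

$$K=64N/n+L+1,\qquad a=\frac{\gamma}{24K\sqrt\lambda}.$$

Assume the condition on $\lambda$ in (7), so that $a\le\eta/2$. Fix $a_0\in[0,\eta/2]$, with $a_0=0$ in the watermarked version.

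**The space.** Besides $o$, there are two disjoint *zones* $b\in\{0,1\}$. Zone $b$ contains a set $S_b$ of $32N$ *signature points*, divided into $32N/n$ consecutive blocks. In the watermarked version it also contains $\{b\}\times[n]\times Y$, with the blocks

$$B_b(y,j)=\big((b,i,y_i+j)\big)_{i\le n},\qquad y\in\mathcal Y,\ j\in Y.$$

A *tag* $t=(b,A,w,u)$ consists of a zone $b$, a block $A$ of that zone, a word $w\in\mathbb F_2^N$, and $u\in\mathcal Y$. The entry $u$ is omitted in the plain version. In the watermarked version, each tag is also a new point of $\Omega$.

**Signatures.** A greedy choice and Hoeffding's inequality give at least $e^{k/8}$ words in $\mathbb F_2^k$ at mutual Hamming distance at least $k/4$. Use such codes to define injections $\mathrm{enc}:J\to\mathbb F_2^N$ and $\mathrm{enc}':\{\text{tags}\}\to\mathbb F_2^{15N}$.

There are $64(N/n)2^N$ tags in the plain version, and at most $2(32N/n+|\mathcal Y||Y|)2^N|\mathcal Y|$ in the watermarked version. So we can fix $N=O(n(1+L))$. The signature of $(t,j)$ is

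$$y_{t,j}=\big(w+\mathrm{enc}(j),\ \mathbf 1+w+\mathrm{enc}(j),\ \mathrm{enc}'(t),\ \mathbf 1+\mathrm{enc}'(t)\big).$$

We regard it as a $\{0,1\}$-valued function on $S_{1-b}$. It has exactly $16N$ ones.

**The distributions.** Given $t$, take $A_1=A$. Take $A_2=(o,\dots,o)$ in the plain version, and $A_2=(t,\dots,t)$ in the watermarked version. Put

$$Q_{t,j}=\frac{a_0}n\sum_{x\in S_0\cup S_1}\delta_x+\frac an\sum_{x\in S_{1-b}}y_{t,j}(x)\delta_x+a\,U_{B_{1-b}(u,j)}.$$

The last term is the watermark, and is omitted in the plain version. Define $\mu_{t,j}$ by (8), and let $\mathcal G_{n,\lambda}$ be the set of all $\mu_{t,j}$.

**Proposition A.3.** *The set $\mathcal G_{n,\lambda}$ has the following properties.*

*(i) Both $\log|\mathcal G_{n,\lambda}|$ and $\log|\Omega|$ are $O(N)$.*

*(ii) If $(t,j)\ne(t',j')$, there are $n$ signature points at each of which $\mu_{t,j}$ has mass $(a_0+a)/n$ and $\mu_{t',j'}$ has mass $a_0/n$.*

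*(iii) Let $\mathcal G\supseteq\mathcal G_{n,\lambda}$ and $3n\lambda\le m\le6n\lambda$. For every $\mathcal F$ and every penalty, there is $\mu\in\mathcal G_{n,\lambda}$ that the GAN fails to return with probability at least $c$ when $\mu$ is the truth.*

*(iv) In the watermarked version, members with the same tag are within TV distance $CKa$. With $k$ samples, maximum likelihood finds the correct tag with probability at least $1-(3/4)^k$, and the correct member with probability at least $1-(3/4)^k-e^{-ak}$.*

*Proof.* Part (i) follows from the counts above.

(ii) Suppose that both tags have zone $b$. On $S_{1-b}$ the masses are determined by the signatures. Each codeword appears with its complement, so the first signature is one and the second is zero at $N/4\ge n$ points or more.

If the zones differ, then $\mu_{t,j}$ has mass $(a_0+a)/n$ at $16N$ points of $S_{1-b}$. The other distribution has mass $a_0/n$ at all but at most $n$ points of that set.

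(iii) Choose $A$ to maximize $R_A(\lambda)$ over the blocks of both zones, and let $b$ be its zone. For every $w,u$, all these blocks are dominated. Since $a_0+a\le\eta$, the measures $Q_{t,j}$ satisfy the bound required in (8). By (6), every block $B$ of either zone satisfies

$$\frac1nR_B(1)\le\frac{12\sqrt\lambda}{m}R_A(\lambda).$$

Now draw $w$ uniformly and $u$ as in Theorem 3.4, and fix $z\in\mathcal Z$. The signatures $y_{t,z}$ and $y_{t,*}$ differ only in their first $2N$ coordinates. Within each of the corresponding $2N/n$ blocks, the nonzero differences are independent uniform signs. By contraction, they contribute at most $a(2N/n)\max_BR_B(1)/n$ to $\mathbb E\|Q_{t,z}-Q_{t,*}\|$.

For the watermark, apply (3) to $\phi_i(y)=\delta_{(1-b,\,i,\,y+j)}$, once with $j=z$ and once with $j=*$. The averages $\bar\phi_i$ do not depend on $j$. So the watermark contributes at most $2aL\max_BR_B(1)/n$. Altogether,

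$$\mathbb E_{w,u}\|Q_{t,z}-Q_{t,*}\|\le24aK\sqrt\lambda\,\frac{R_A(\lambda)}m=\gamma\,\frac{R_A(\lambda)}m.$$

Sum against $\varpi$, and fix $w,u$ for which the sum is at most its mean. Since $R_A(\lambda)/m\le r$, condition (9) holds for this tag. The members are distinct by (ii), so Proposition A.2 applies.

(iv) The total variation norms of $T_j$ and $Q_{t,j}$ are $O(\lambda^{-1/2})=O(Ka)$. The distribution $\mu_{t,j}$ gives mass at least $1/4$ to the point $t$, to which members with other tags give no mass. It gives mass $a$ to $B_{1-b}(u,j)$, to which other members with tag $t$ give no mass. One sample of each kind leaves only $\mu_{t,j}$ with positive likelihood. ∎

## B Proof of results in Section 2

Let $\psi(x)=(1+x)\log(1+x)-x\ge0$, so that $\mathrm{KL}(p\|q)=\int q\,\psi(p/q-1)$. We use the elementary bounds

$$\psi(x)\ge\tfrac x2\log(1+x)\quad(x\ge0),\qquad\psi(x)\le2|x|\log(1+|x|)\quad(x\ge-1).\tag{15}$$

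Write $\varphi(x)=x\log(1+e^\Lambda x)$. This function is increasing, and $\varphi(kx)\le k^2\varphi(x)$ for $k\ge1$.

**Proof of the upper bound in Theorem 2.2.** We identify distributions with their densities. Let $\mathcal F$ consist of the functions

$$\pm\operatorname{sign}(p-q),\qquad\pm\frac{p/q-1}{\max\{\sqrt{e^\Lambda\chi^2(p\|q)},\ e^\Lambda\tau\}},\qquad p,q\in\mathcal G.$$

By compatibility, every $f\in\mathcal F$ satisfies $|f|\le1/\tau$ and $\mathbb E_\nu f^2\le1$ for all $\nu\in\mathcal G$.

Choose $p\in\mathcal G$ with $\mathrm{KL}(\mu\|p)\le\kappa$. Then $\|\sqrt\mu-\sqrt p\|_2\le\sqrt\kappa\le\tau$. For bounded $g$, the triangle and Cauchy–Schwarz inequalities give

$$\sqrt{\mathbb E_\mu g^2}\le\sqrt{\mathbb E_pg^2}+\tau\|g\|_\infty,\qquad|\mathbb E_\mu g-\mathbb E_pg|\le2\tau\sqrt{\mathbb E_pg^2}+\tau^2\|g\|_\infty.\tag{16}$$

Thus $\mathbb E_\mu f^2\le4$ on $\mathcal F$, and $d_{\mathcal F}(\mu,p)\le3\tau$. Since $\log|\mathcal F|\le CH\le Cm\tau^2$, Bernstein's inequality and a union bound give $\mathbb E\,d_{\mathcal F}(\mu,\hat\mu_m)^2\le C\tau^2$.

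Let $q=\nu_m$ and $\delta=\max\{\tau,d_{\mathcal F}(p,q)\}$. Optimality gives $d_{\mathcal F}(p,q)\le2d_{\mathcal F}(p,\hat\mu_m)$, so $\mathbb E\delta^2\le C\tau^2$. The two tests for the pair $(p,q)$ show that

$$\|p-q\|_1\le\delta,\qquad\chi^2(p\|q)\le e^\Lambda\delta^2.$$

If $p\ne q$, apply (15) and then Jensen's inequality under the density $|p-q|/\|p-q\|_1$. Since $x\log(1+y/x)$ increases in both variables,

$$\mathrm{KL}(p\|q)\le2\|p-q\|_1\log\Big(1+\frac{\chi^2(p\|q)}{\|p-q\|_1}\Big)\le2\varphi(\delta)\le2(\delta/\tau)^2\varphi(\tau).$$

It remains to replace $p$ by $\mu$. Put $g=\log(p/q)$. The inequality $g^2\le(2+\Lambda)(g-1+e^{-g})$, valid for $g\le\Lambda$, gives $\mathbb E_pg^2\le(2+\Lambda)\mathrm{KL}(p\|q)$. By (16),

$$\mathrm{KL}(\mu\|q)=\mathrm{KL}(\mu\|p)+\mathrm{KL}(p\|q)+\mathbb E_\mu g-\mathbb E_pg\le2\,\mathrm{KL}(p\|q)+C\Lambda\tau^2.$$

Finally, concavity gives $\log(1+e^\Lambda\tau)\ge\tau\Lambda$ for $\tau\le1$, so $\Lambda\tau^2\le\varphi(\tau)$. Taking expectations completes the proof. ∎

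**Proof of the lower bound in Theorem 2.2.** It suffices to prove $\mathfrak R\ge c\varphi(\sqrt{H/m})$, and also $\mathfrak R\ge c\varphi(\sqrt\kappa)$ when $\kappa\ge C/m$. In both parts let $a_0=e^{-\Lambda}$.

*The sampling term.* Use the plain version, in which $K=O(1)$. Take $n=\lfloor H/C_1\rfloor$ and $\lambda=\lfloor m/(3n)\rfloor$, with $C_1$ a large constant. The hypotheses on $H$, $m$ and $\Lambda$ ensure (7), $a_0\le\eta/2$ and $\log|\mathcal G_{n,\lambda}|\le H$.

Every signature point has mass between $a_0/n$ and $1/n$, and $o$ has mass at least $1/4$. So the set is $\Lambda$-compatible. By Proposition A.3 (ii) and (15), distinct members satisfy

$$\mathrm{KL}(\mu\|\nu)\ge a_0\,\psi(a/a_0)\ge\varphi(a)/2.$$

Since $a\ge c\sqrt{H/m}$, Proposition A.3 (iii) gives the claim.

*The modeling term.* Let $\Omega=\mathbb Z_7\cup\{o\}$, $\theta=\sqrt\kappa/20$ and $a=\theta/8$. For $x\in\mathbb Z_7$ and $s,s'\in\{\pm1\}$, define $\pi_{x,s,s'}$ as follows. It has mass $1/3+s\theta$ at $x$, mass $a_0+a$ at each of $x+s'$ and $x+3s'$, mass $a_0$ at the other points of $\mathbb Z_7$, and its remaining mass at $o$. These distributions form a $\Lambda$-compatible set. Let $\mathcal G$ consist of the fourteen distributions $\pi_{x,s,s}$.

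Given $\mathcal F$, choose $x$ to maximize $\|\delta_x\|$. Put $\nu_s=\pi_{x,s,s}$ and $\mu_s=\pi_{x,-s,s}$. Then

$$\mathrm{KL}(\mu_s\|\nu_s)\le\chi^2(\mu_s\|\nu_s)\le32\theta^2\le\kappa.$$

The fourteen triples $\{x,x+s,x+3s\}$ are distinct. So every generator other than $\nu_s$ has mass $a_0$ at a point where $\mu_s$ has mass at least $a_0+a$. Its KL error is therefore at least $\varphi(a)/2$.

Let $\hat\mu_s$ be the empirical measure of $m$ samples from $\mu_s$. We have

$$\mu_s-\nu_s=-2s\theta(\delta_x-\delta_o),\qquad\|\mu_s-\nu_{-s}\|\le4a\|\delta_x\|,\qquad\mathbb E\|\hat\mu_s-\mu_s\|\le\frac{3\|\delta_x\|}{\sqrt m}.$$

Since $\Phi(\delta_x)+\Phi(-\delta_x)\ge\|\delta_x\|$, it follows that

$$\sum_{s=\pm1}\big[\Phi(\hat\mu_s-\nu_{-s})-\Phi(\hat\mu_s-\nu_s)\big]\le-\theta\|\delta_x\|+2\sum_{s=\pm1}\|\hat\mu_s-\mu_s\|.$$

When $\theta\sqrt m\ge24$, the right side is nonpositive with probability at least $1/2$. By (5), for one value of $s$ the GAN fails to return $\nu_s$ under $\mu_s$ with probability at least $1/4$. ∎

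## C Proof of results in Section 3

### C.1 Proof of Theorem 3.4

We use the following theorem of Grolmusz (2000), in the form used by Dvir and Gopi (2016). For some $v=\exp(O(\sqrt{\log n\log\log n}))$ there are vectors $p_1,\dots,p_n,q_1,\dots,q_n\in\mathbb Z_6^v$ such that

$$\langle p_i,q_i\rangle=0,\qquad\langle p_i,q_j\rangle\in\{1,3,4\}\quad(i\ne j).$$

**Lemma C.1.** *On a probability space with $2^{O(v)}$ points, there are random variables $W_1,\dots,W_n\in\mathbb Z_6^{2v+1}$ and, for each $\alpha\in\{0,1\}^n$, a random variable $k_\alpha$, called the key, such that conditionally on $k_\alpha$:*

- *if $\alpha_i=1$, then $W_i$ is uniform on $\mathbb Z_6^{2v+1}$;*
- *if $\alpha_i=0$, then $W_i$ is uniform on the graph of a function $\mathbb Z_6^{2v}\to\mathbb Z_6$ determined by $i$, $\alpha$ and $k_\alpha$.*

*Proof.* Work in the ring $\mathbb K=\mathbb F_3\times\mathbb F_4$, of characteristic six. Let $\zeta=(-1,\omega)$, where $\omega$ generates $\mathbb F_4^\times$. Then $\zeta$ has order six, and its powers are all the units. Checking the two coordinates shows that

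$$(1-l)(\zeta^l-\zeta)=0\qquad\text{for }l\in\{1,3,4\}.\tag{17}$$

Put $w_i=(1,-p_i)$. For $x\in\mathbb Z_6^v$, define

$$\Theta_\alpha(x)=\sum_j\alpha_j\zeta^{\langle x,q_j\rangle}(1,q_j)\in\mathbb K^{v+1},$$

$$\Psi_i(x)=\langle w_i,\Theta_\alpha(x)\rangle=\sum_j\alpha_j(1-\langle p_i,q_j\rangle)\zeta^{\langle x,q_j\rangle}.$$

By (17), shifting $x$ by $p_i$ multiplies each term of $\Psi_i$ with $j\ne i$ by $\zeta$. It leaves the term $j=i$ unchanged. Therefore, for $s\in\mathbb Z_6$,

$$\zeta^{-s}\Psi_i(x+sp_i)=\Psi_i(x)+\alpha_i\zeta^{\langle x,q_i\rangle}(\zeta^{-s}-1).\tag{18}$$

Every element of $\mathbb K$ is a sum of two units. So there is a random pair $(s_1,s_2)\in\mathbb Z_6^2$ for which $\zeta^{-s_1}+\zeta^{-s_2}$ is uniform on $\mathbb K$. Independently, draw uniform $x_1,x_2\in\mathbb Z_6^v$ and $g_1,g_2\in\mathbb K^{v+1}$. Fix a two-to-one map $\pi:\mathbb K\to\mathbb Z_6$. Define

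$$x_{li}=x_l-s_lp_i,\qquad z_i=\sum_{l=1}^2\zeta^{-\langle x_{li},q_i\rangle}\langle w_i,g_l\rangle,\qquad W_i=(x_{1i},x_{2i},\pi(z_i)).$$

The key is $k_\alpha=(k_1,k_2)$, where $k_l=g_l-\zeta^{-s_l}\Theta_\alpha(x_l)$.

For fixed $\alpha$ and $i$, the three variables $k_\alpha$, $(x_{1i},x_{2i})$ and $(s_1,s_2)$ are independent, and the second is uniform. By (18),

$$z_i=\sum_{l=1}^2\zeta^{-\langle x_{li},q_i\rangle}\big(\langle w_i,k_l\rangle+\Psi_i(x_{li})\big)+\alpha_i(\zeta^{-s_1}+\zeta^{-s_2}-2).$$

The sum is determined by the key and $(x_{1i},x_{2i})$. The last term vanishes if $\alpha_i=0$, and is uniform and independent of these variables if $\alpha_i=1$. ∎

*Proof of Theorem 3.4.* We increase the length of the strings in stages. At length $\min\{h,2v\}$, take $u$ uniform and let $\mathcal Y$ contain all $n$-tuples. Ordinary symmetrization gives (3) with constant $2$, and $\log|\mathcal Y|=O(nv)$.

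Suppose that $(u,\mathcal Y)$ satisfies (3) with constant $L'$ at length $h'$, where $2v\le h'<h$. Put

$$b=\min\{\lfloor h'/(2v)\rfloor,\ h-h'\}.$$

Concatenate $b$ independent copies of the variables in Lemma C.1, and append to every $W_i$ the same independent uniform string of length $h'-2vb$. This gives $W=(W_1,\dots,W_n)$, with $W_i\in\mathbb Z_6^{h'+b}$, on a probability space of size $2^{O(h)}$. Given the $b$ keys for $\alpha$, the variable $W_i$ is uniform if $\alpha_i=1$. If $\alpha_i=0$, it is the image of a uniform element of $\mathbb Z_6^{h'}$ under some map.

Take an independent copy $W'$, and draw $\alpha$ uniformly and independently of $(W,W')$. Let $\mathcal K$ consist of $\alpha$, the keys of $W$ for $\alpha$, and the keys of $W'$ for $\mathbf 1-\alpha$. It takes $2^{O(n+h)}$ values.

Given $\mathcal K$, one of $W_i,W'_i$ is uniform. The other is distributed as $\Gamma_{\mathcal K,i}$ applied to a uniform element, for a map $\Gamma_{\mathcal K,i}:\mathbb Z_6^{h'}\to\mathbb Z_6^{h'+b}$. The bit $\alpha_i$ says which is which. Hence

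$$\overline{\phi_i\circ\Gamma_{\mathcal K,i}}-\bar\phi_i=\mathbb E\big[(-1)^{\alpha_i}\big(\phi_i(W_i)-\phi_i(W'_i)\big)\mid\mathcal K\big].\tag{19}$$

With $u$ independent of $\mathcal K$, define $u_i^+=\Gamma_{\mathcal K,i}(u_i)$. Let $\mathcal Y^+$ consist of all possible values of $W$ and all tuples $(\Gamma_{\mathcal K,i}(y_i))_{i\le n}$, over all $y\in\mathcal Y$ and all values of $\mathcal K$. Then

$$\log|\mathcal Y^+|\le\log|\mathcal Y|+O(n+h).$$

Write $R^+=\max_{y\in\mathcal Y^+}\mathbb E\|\sum_i\sigma_i\phi_i(y_i)\|$, and split

$$\sum_i\big(\phi_i(u_i^+)-\bar\phi_i\big)=\sum_i\big(\phi_i\circ\Gamma_{\mathcal K,i}(u_i)-\overline{\phi_i\circ\Gamma_{\mathcal K,i}}\big)+\sum_i\big(\overline{\phi_i\circ\Gamma_{\mathcal K,i}}-\bar\phi_i\big).$$

The first sum has expected norm at most $L'R^+$, by the induction hypothesis applied conditionally on $\mathcal K$. The second has expected norm at most $2R^+$, by (19) and Jensen's inequality, because the signs $(-1)^{\alpha_i}$ are independent of $(W,W')$. So (3) holds at length $h'+b$ with constant $L'+2$.

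Every stage except the last multiplies the length by at least $1+1/(4v)$. There are thus $O(v\log(2h))$ stages, and the theorem follows with $L=Cv\log(2h)$. ∎

### C.2 The learning bounds

We use the watermarked version. For all $n\le x$ and large $x$, its parameter $K$ is at most

$$K(x):=\exp\big(C\sqrt{\log x\log\log x}\big).$$

For large $x$, the condition on $\lambda$ in (7) holds whenever $\lambda\ge K(x)^6/6$.

**Proof of Theorem 3.1.** Put $\ell(D)=K(D)^7$. For each integer $m\in[\ell(D),2^{D/4}]$, take

$$n=\big\lfloor\min\{m,D\}/K(D)^6\big\rfloor,\qquad\lambda=\lfloor m/(3n)\rfloor.$$

Then (7) holds and $N\le nK(D)=o(D)$. Let $\mathcal G$ be the union of the sets $\mathcal G_{n,\lambda}$, one for each $m$, placed on disjoint spaces. By Proposition A.3 (i), there are at most $2^D$ points and $2^D$ generators in total. Embed the points in $\{0,1\}^D$.

By Proposition A.3 (iv), maximum likelihood with $k$ samples has expected TV error at most

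$$(3/4)^k+CKa\,e^{-ak}\le CK(D)/k.$$

This proves (i).

For (ii), use the part of $\mathcal G$ built for $m$. By Proposition A.3 (ii), each of its members is at TV distance at least

$$a\ge cK(D)^{-4}\min\{1,\sqrt{D/m}\}$$

from every other member of $\mathcal G$. Now apply Proposition A.3 (iii). ∎

**Proof of Proposition 3.2.** Let $\mathcal N\subseteq\mathcal G$ be a maximal set with pairwise TV distances greater than $2\varepsilon$. An output of the estimator is within $\varepsilon$ of at most one member of $\mathcal N$. Sum the success probabilities over $\mathcal N$, and bound the probability of each of the $2^{kD}$ samples by one. This gives $|\mathcal N|\le2^{kD+1}$.

Take $\mathcal F=\{\pm\mathbf 1_{\{p>q\}}:p,q\in\mathcal N\}$. Then $d_{\mathcal F}\le\mathrm{TV}$, with equality on $\mathcal N$. Since $\mathcal N$ is a $2\varepsilon$-cover of $\mathcal G$,

$$\mathrm{TV}(\mu,\nu_m)\le8\varepsilon+d_{\mathcal F}(\mu,\nu_m)\le8\varepsilon+2d_{\mathcal F}(\mu,\hat\mu_m).$$

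Hoeffding's inequality and a union bound show that the last term has expectation at most $C\sqrt{kD/m}$. ∎

**Proof of Theorem 3.3.** For each large integer $s$, choose powers of two $n,\lambda$ with $n\lambda=2^s$ and $K(2^s)^6\le\lambda\le2K(2^s)^6$. Let $\mathcal G_s=\mathcal G_{n,\lambda}$. It serves the sample sizes $3\cdot2^s\le m\le6\cdot2^s$, and its parameters satisfy

$$N\le2^s,\qquad a=a_s\ge\exp\big(-O(\sqrt{s\log s})\big).$$

Put $\delta_s=\exp(-s^{2/3})$. These numbers are summable. Starting from a large enough $s$, we can therefore place cubes of diameter $\delta_s$ in $[0,1]^d$ so that the $s$th is at distance at least $\delta_s$ from all the others.

Embed the space of $\mathcal G_s$ in the $s$th cube. Put its $64N$ signature points on distinct nodes of a grid, and put all its other points at distinct locations close to one further node. We can arrange that every signature point is at distance at least

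$$\rho_s=c_d\,\delta_s\,2^{-s/d}$$

from all other embedded points. Let $\mathcal G=\bigcup_s\mathcal G_s$.

For (i), let $\mu\in\mathcal G_s$. Maximum likelihood always returns a member of $\mathcal G_s$. By Proposition A.3 (iv), its expected BL error is at most

$$2\delta_se^{-a_sm}\le C_q\,\delta_sa_s^{-q}\,m^{-q}.$$

Since $\sqrt{s\log s}=o(s^{2/3})$, the factor $\delta_sa_s^{-q}$ is bounded in $s$ for every fixed $q$.

For (ii), choose $s$ with $3\cdot2^s\le m\le6\cdot2^s$, and take $\mu\in\mathcal G_s$ from Proposition A.3 (iii). For every other $\nu\in\mathcal G$, there is a set $S$ of signature points in the $s$th cube with $\mu(S)=a_s$ and $\nu(S)=0$. This follows from Proposition A.3 (ii) if $\nu\in\mathcal G_s$, and from disjointness of the supports otherwise. The test function $x\mapsto(\rho_s-\mathrm{dist}(x,S))_+$ gives

$$d_{\rm BL}(\mu,\nu)\ge\rho_sa_s=m^{-1/d-o(1)}.$$

Taking $\varepsilon_m=\rho_sa_s/2$ completes the proof. ∎
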